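\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Ty}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\title{How small can $\delta$ be? Private exact recovery of near-equal clusters\\ and outliers at high signal-to-noise ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The General Structure stochastic block model (SBM) plants $r$ clusters in a graph on $n$ vertices and leaves the other vertices as outliers. Edges appear with probability $p$ inside a cluster and $q<p$ elsewhere. Nguyen and Vullikanti gave conditions for recovering clusters of linear size exactly under $(\epsilon,\delta)$ edge differential privacy, with $\delta$ inverse polynomial in $n$. We ask how far $\delta$ can be lowered, and we allow the clusters to be small and numerous.

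We assume that the clusters have size $(1+o(1))K$, that the parameters are known, and that $K(p-q)^2/p\gg\log n$. Put $\Delta=K(p-q)$. For $\epsilon\Delta$ of order $\log n$, away from two boundary values, we prove lower bounds on $\delta$ for all algorithms and match them with an inefficient mechanism. The smallest feasible $\delta$ is inverse polynomial up to a first threshold and zero beyond a second. The thresholds differ for one cluster of size $n^\kappa$ exactly when $\kappa<1/2$, and for $n^\gamma$ clusters without outliers exactly when $\gamma>1/3$. Between the thresholds, pure privacy is impossible, and the optimal $\log(1/\delta)$ is $(1+o(1))K(\epsilon\Delta-\log(n/K))^2/(2\epsilon\Delta)$ in the first model and $Ke^{\epsilon\Delta/2}n^{o(1)}$ in the second.
\end{abstract}

\section{Introduction}

Community detection asks for the densely connected groups of a network. Most of its theory is set in the stochastic block model (SBM)~\cite{holland}, where the groups are planted and the edges are independent. Real networks contain many small groups, as well as vertices that belong to none. The General Structure SBM (GSSBM)~\cite{hwx-ext} has room for such outliers: two vertices in a common cluster are adjacent with probability $p$, and every other pair with probability $q<p$.

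\emph{Exact recovery} means finding every cluster without error, with probability tending to one. Without privacy, sharp conditions are known for two balanced communities~\cite{abh} and for one small community among outliers~\cite{hwx-hidden}. Conditions for a growing number of clusters appear in~\cite{chenxu}.

When the edges are sensitive, the usual requirement is $(\epsilon,\delta)$ edge differential privacy (DP)~\cite{dworkroth}. The parameter $\delta$ permits rare unbounded disclosures, so one wants it negligible, and ideally zero (\emph{pure} DP). Nguyen and Vullikanti~\cite{nv} obtained private exact recovery in the GSSBM with clusters of linear size. They apply the Stability mechanism to a semidefinite program. This withholds the answer unless it survives about $\log(1/\delta)/\epsilon$ edge changes, so their $\log(1/\delta)$ is at most proportional to $\epsilon$ times the degree. \emph{What is the smallest $\delta$ that any algorithm can achieve, and how does it depend on the clusters and the outliers?}

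\subsection{Our contributions}

We answer this for $r$ clusters of size $(1+o(1))K$ and $N$ outliers, with known parameters, when $K(p-q)^2/p\gg\log n$. In this regime the obstacle to recovery is privacy and not noise. Write
\[
\Delta=K(p-q),\qquad \epsilon\Delta\sim x\log n,\qquad K=n^{\kappa+o(1)},\qquad r=n^{\gamma+o(1)},
\]
and let $\delta^*$ be the smallest feasible $\delta$. Theorem~\ref{thm:main} gives an explicit threshold $\theta$ and the following phases. Table~\ref{tab} lists three special cases.

\begin{itemize}
\item \emph{Polynomial phase.} For $x<\theta$, the ratio $\delta^*/\epsilon$ is a power of $n$, and we find the exponent.
\item \emph{Intermediate phase.} For $\theta<x<2(1-\kappa)$, pure DP is impossible, although $\delta^*$ is below every inverse polynomial. If $N=n^{1-o(1)}$, then $\log(1/\delta^*)$ has order $K\log n$, and we find the leading constant. With fewer outliers, $\log(1/\delta^*)=Ke^{\epsilon\Delta/2}n^{o(1)}$, so $\delta^*$ is \emph{doubly exponentially} small in $\epsilon$.
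\item \emph{Pure phase.} For $x>\max\{\theta,2(1-\kappa)\}$, we have $\delta^*=0$.
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
Model & $\theta$ & $x<\theta$ & $\theta<x<2(1-\kappa)$ & Pure DP threshold\\
\hline
Linear-size clusters, with outliers & $1$ & $x\log n$ & empty range & $1$\\
One cluster of size $n^\kappa$, with outliers & $1$ & $x\log n$ & $\frac{(x-1+\kappa)^2}{2x}K\log n$ & $\max\{1,2-2\kappa\}$\\
$n^\gamma$ clusters, no outliers & $\frac{1+\gamma}{2}$ & $\max\{x,2x-\gamma\}\log n$ & $Kn^{x/2+o(1)}$ & $\max\{\frac{1+\gamma}{2},2\gamma\}$\\
\hline
\end{tabular}
\caption{The value of $\log(\epsilon/\delta^*)$, up to a factor $1+o(1)$, for near-equal clusters with $K(p-q)^2/p\gg\log n$. The last column is the value of $x$ above which $\delta^*=0$.}
\label{tab}
\end{table}

The first row shows how far Theorem~3 of~\cite{nv} can be improved for equal clusters at high signal-to-noise ratio. That theorem has $p=a\log n/n$, $q=b\log n/n$, $K=\rho n$ and $\delta=n^{-c}$. Its first condition is a lower-tail estimate, which needs $b+2c/(\epsilon\rho)<a$, that is, $c<x/2$. When there are outliers and $x<1$, this limit on $c$ can be doubled, and no algorithm does better. When $x>1$, one can take $\delta=0$. The other rows show that this direct passage from polynomial $\delta$ to pure DP fails for small clusters, where pure DP can need up to twice the $\epsilon$.

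The lower bounds come from erasing clusters in stages. Group privacy would charge the full $\delta$ at each stage. We instead divide it among all the partitions that are still plausible. The resulting bound on $\log(\epsilon/\delta^*)$ is the height of a barrier: the largest value, along the path, of the privacy loss minus the entropy of the partition.

The upper bounds are the harder part. Privacy must hold on every input, so we have to count the partitions that nearly explain an \emph{arbitrary} graph, with the correct constant in the exponent. The mechanism built from this count is not efficient. Its role is to prove that the lower bounds are tight.

\subsection{Related work}

Seif et al.~\cite{seif22} gave sufficient conditions for edge-private exact recovery in symmetric SBMs and asked for converses. The work~\cite{nv} extends their stability analysis to three further models and runs in polynomial time with high probability when the parameters are known. Chen et al.~\cite{chen23} determined, up to constants, the $\epsilon$ needed under pure DP for two communities, and left open the gap between the bounds under $(\epsilon,\delta)$-DP. Further two-community lower bounds for pure DP appear in~\cite{seif24,koskela}. Recent two-community algorithms achieve exact recovery in near-linear time~\cite{cohenaddad}, and weak and almost exact recovery under pure DP in polynomial time~\cite{css}. Node privacy is studied in~\cite{kloppzadik}. The preprint~\cite{witness} erases one vertex of a planted clique to show that private recovery needs clique size $\Omega(\log n/\epsilon)$, and our simplest path uses the same idea. We know of no earlier work that exhibits the intermediate phase.

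Our lower bounds refine the packing method~\cite{hardttalwar}. For marginal queries, the dependence on $\delta$ between pure and approximate DP was found by Steinke and Ullman~\cite{steinkeullman}. The competition between moving one vertex and moving a whole cluster already appears, without privacy, in~\cite{hwx-hidden}, and our barrier is analogous to the free energy wells that trap Markov chains in planted problems~\cite{bwz}. Our mechanism is a truncated, unnormalized form of the exponential mechanism~\cite{mt} with an inverse sensitivity score~\cite{asiduchi,hkmn}. The plan of isolating deterministic concentration conditions follows~\cite{seif22,nv}, with different conditions. The greedy step in Lemma~\ref{lem:ref} resembles the choice of a fingerprint in the container method~\cite{kw}.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Stochastic block model.} Let $n=rK+N$. A \emph{labeling} is a map $\sigma:[n]\to\{0,1,\dots,r\}$. Label $0$ marks the outliers, and the other labels mark the clusters. Let $E(\sigma)$ be the set of pairs that lie in a common cluster. Under $\mathbb P_\sigma$, the pairs in $E(\sigma)$ are edges with probability $p$ and the others with probability $q$, independently, where $0\le q<p\le1$.

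Fix a slack $h$ with $1\le h=o(K)$. A labeling is \emph{valid} if each of its $r$ clusters has size in $[K-h,K+h]$ and it has at most $2N$ outliers. A \emph{partition} is a valid labeling up to permutation of the nonzero labels, and $\Sigma$ is the set of partitions. We identify a graph with its edge set and write $\oplus$ for symmetric difference. The set of pairs inside a vertex set $C$ is $C^{(2)}$.

\textbf{Assumptions on the parameters.} Put $L=\log n$ and $\Delta=K(p-q)$. All parameters may depend on $n$ and are known to the algorithm. Either $N\ge1$ for all $n$, or $N=0$ and $r\ge2$ for all $n$. We assume
\begin{equation}
\frac{K(p-q)^2}{pL}\to\infty,
\label{eq:snr}
\end{equation}
and that the following limits exist:
\begin{equation}
\log_nK\to\kappa,\qquad \log_nr\to\gamma,\qquad \log_n(N+K)\to\nu,\qquad \epsilon\Delta/L\to x\in(0,\infty).
\label{eq:limits}
\end{equation}
Then $\Delta/L\to\infty$, $K\to\infty$, $\epsilon\to0$ and $\max\{\nu,\gamma+\kappa\}=1$. Constant $\epsilon$ is discussed after Corollary~\ref{cor}. Define
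\[
\ell=1-\kappa,\qquad f(u)=u-\frac{u^2}{2},\qquad
\theta=\begin{cases}\gamma+\nu&\text{if }N\ge1,\\ (1+\gamma)/2&\text{if }N=0.\end{cases}
\]
We use Bernstein's inequality in the following form. A sum of independent Bernoulli variables with mean at most $\mu$ deviates from its mean by more than $y$ with probability at most $2\exp(-y^2/(2\mu+y))$.

\textbf{Privacy model.} A mechanism $\M$ is $(\epsilon,\delta)$-DP if $\Pr[\M(G)\in S]\le e^\epsilon\Pr[\M(G')\in S]+\delta$ for all sets $S$ and all graphs with $|G\oplus G'|=1$. Write $\M(\sigma\mid G)=\Pr[\M(G)=\sigma]$. Iterating the definition on the set of $\sigma$ that contribute to the sum below gives
\begin{equation}
\sum_{\sigma\in\Sigma}\big(\M(\sigma\mid G)-e^{\epsilon d}\M(\sigma\mid G')\big)_+\le\delta\,\frac{e^{\epsilon d}-1}{e^\epsilon-1}\le\frac\delta\epsilon\, e^{\epsilon d}\qquad\text{whenever }|G\oplus G'|\le d.
\label{eq:group}
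\end{equation}

\textbf{Problem statement.} The \emph{success probability} of $\M$ is $\min_{\sigma\in\Sigma}\Pr_{G\sim\mathbb P_\sigma}[\M(G)=\sigma]$. Let $\delta^*$ be the infimum of the $\delta$ for which some $(\epsilon,\delta)$-DP mechanism has success probability at least $1/2$. We want to determine
\[
\Lambda=\log(\epsilon/\delta^*).
\]
The factor $\epsilon$ changes $\Lambda$ by $O(\log n)$, which matters only in the polynomial phase.

\section{Exact Recovery with the Smallest $\delta$}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:prelim}, assume \eqref{eq:snr} and \eqref{eq:limits}.
\begin{enumerate}[label=(\roman*)]
\item If $x<\theta$, then $\Lambda=(x+o(1))\log n$ when $N\ge1$, and $\Lambda=(\max\{x,2x-\gamma\}+o(1))\log n$ when $N=0$.
\item If $\theta<x<2\ell$ and $\nu=1$, then $\displaystyle\Lambda=\Big(\frac{(x-\ell)^2}{2x}+o(1)\Big)K\log n$.
\item If $\theta<x<2\ell$ and $\nu<1$, then $\Lambda=Kn^{x/2+o(1)}$.
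\item If $x>\max\{\theta,2\ell\}$, then $\delta^*=0$ for all large $n$.
\end{enumerate}
The same holds if $1/2$ is replaced by any constant in $(0,1)$ in the definition of $\delta^*$.
\end{theorem}

The theorem is the combination of Propositions~\ref{prop:lower} and~\ref{prop:upper} below. It separates pure from approximate privacy.

\begin{corollary}
\label{cor}
(Proof in Appendix~\ref{app:mech}) Assume \eqref{eq:snr} and \eqref{eq:limits}. For $\delta=n^{-c}$ with any fixed $c\ge3$, the optimal success probability tends to $0$ if $x<\theta$ and to $1$ if $x>\theta$. For $\delta=0$, the same holds with $\max\{\theta,2\ell\}$ in place of $\theta$.
\end{corollary}

For one cluster among outliers the two thresholds differ if and only if $\kappa<1/2$. Without outliers they differ if and only if $\gamma>1/3$. The separation is present even for $p=1$ and $q=0$, where non-private recovery is trivial.

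\textbf{Exactly known sizes.} The program in~\cite{nv} is given the exact cluster sizes. If all clusters are promised to have size exactly $K$, parts (ii)--(iv) of the theorem are unchanged. So is part (i) when $N\ge1$ and $\gamma=0$, which covers the first two rows of Table~\ref{tab}. See the end of Appendix~\ref{app:lower}.

\textbf{Constant $\epsilon$.} Fix the limits in \eqref{eq:limits} and a tolerance $\zeta>0$. Then \eqref{eq:snr} may be replaced by $K(p-q)^2/p\ge C\log n$ for a large constant $C$, with each $o(1)$ in the theorem replaced by a term eventually in $[-\zeta,\zeta]$. Otherwise, a diagonal sequence through counterexamples for $C=1,2,\dots$ would contradict the theorem. Hence every phase also occurs with $p=a\log n/K$, $q=b\log n/K$ and constants $a,b,\epsilon$.

\section{Lower Bounds}

We deform a random partition through a sequence of labelings, which need not be valid. Each step has a privacy cost and forgets some information about the starting point.

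\begin{lemma}
\label{lem:path}
(Proof in Appendix~\ref{app:lower}) Let $\tau_0,\dots,\tau_k$, with $k\le n$, be jointly distributed labelings. Let $\tau_0$ be valid, with partition $\sigma$. Suppose that the numbers $c_j,\beta_j,\beta_*$ satisfy, almost surely and for every $\sigma'\in\Sigma$,
\[
|E(\tau_{j-1})\oplus E(\tau_j)|\le c_jK,\qquad \Pr[\sigma=\sigma'\mid\tau_{j-1},\tau_j]\le\beta_j,\qquad \Pr[\sigma=\sigma'\mid\tau_k]\le\beta_*.
\]
Put $t_j=c_1+\dots+c_j$. Then every $(\epsilon,\delta)$-DP mechanism has success probability at most
\[
o(1)+\beta_*\,n^{xt_k+o(k+t_k)}+\frac\delta\epsilon\sum_{j=1}^k\beta_j\,n^{xt_j+o(j+t_j)}.
\]
\end{lemma}

Taking every $\beta_j=1$ gives the usual packing bound.

\begin{proposition}
\label{prop:lower}
(Proof in Appendix~\ref{app:lower}) In cases (i)--(iii) of Theorem~\ref{thm:main}, $\Lambda$ is at most the stated value.
\end{proposition}

\textbf{Proof sketch.} In case (i) we move one random vertex. In case (ii) we turn the vertices of one cluster into outliers, one at a time. After a fraction $u$ is erased, the privacy loss is $xf(u)KL$ and the entropy is $\ell uKL$. Later vertices are cheaper to erase, since some of their edges are already gone. The entropy wins at $u=1$ because $x<2\ell$, and the barrier on the way is
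\begin{equation}
B:=\max_u\{xf(u)-\ell u\}=\frac{(x-\ell)^2}{2x},\qquad\text{attained at }u_*:=1-\frac\ell x.
\label{eq:barrier}
\end{equation}
The usual packing bound on this path, stopped at the best moment $u=2u_*$, is worse by a factor $4\ell/(x-\ell)>4$. In case (iii) there are too few outliers to hide a cluster, so we erase $M$ clusters and let them hide each other. The loss per vertex is $xL/2$ and the entropy per vertex is $\log M$, so the entropy wins once $M$ passes $n^{x/2}$.

\section{A Matching Algorithm}
\label{sec:alg}

Fix a small $\eta>0$ such that $m=1/\eta$ is an integer, and let $n$ be large in terms of $\eta$. The constants in $O(\eta)$ depend only on $\kappa,\gamma,\nu,x$, while those in $O_\eta(\cdot)$ may depend on $\eta$. Put $\alpha=(pL/(K(p-q)^2))^{1/4}$, which tends to $0$.

\begin{definition}
Let $\sigma$ be valid and let $s\ge1$ be an integer. A set $R$ of pairs is \emph{$(\sigma,s)$-simple} if $|R|\le2Ks$ and $R$ is built by unions, intersections and differences from at most $m+2$ sets $E(\tau)$, where each labeling $\tau$ differs from $\sigma$ on at most $s$ vertices. A graph $A$ is \emph{$\sigma$-concentrated} if, for all $s$ and all $(\sigma,s)$-simple $R$,
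\[
\Big|\,|A\cap R|-q|R|-(p-q)|R\cap E(\sigma)|\,\Big|\le\alpha\Delta s.
\]
\end{definition}

The set $\Ty_\sigma$ of such graphs depends only on the partition. We measure the distance from $G$ to $\Ty_\sigma$ in total, and within a single cluster:
\[
\psi(G,\sigma)=\frac1\Delta\min_{A\in\Ty_\sigma}|G\oplus A|,\qquad
g(G,\sigma)=\frac1\Delta\max_{C\text{ cluster of }\sigma}\ \min_{A\in\Ty_\sigma}|(G\oplus A)\cap C^{(2)}|.
\]
We have $g\le\psi$, and one edge changes each score by at most $1/\Delta$. Let
\[
\varphi(t)=\frac{L}{L+e^{(1-\eta)\epsilon\Delta t}}.
\]

\begin{algorithm}[ht]
\caption{$\M_{T,w}(G)$, with cutoffs $T,w\in[1/2,\infty]$}
\label{alg}
\begin{algorithmic}[1]
\FOR{each $\sigma\in\Sigma$}
\STATE $\chi(G,\sigma)\leftarrow\epsilon\Delta\min\{T-\psi(G,\sigma),\,w-g(G,\sigma)\}$, clipped to $[0,1]$
\STATE $\pi(G,\sigma)\leftarrow\varphi(\psi(G,\sigma))\,\chi(G,\sigma)$
\ENDFOR
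\STATE Output each $\sigma$ with probability $\pi(G,\sigma)$, and $\perp$ with the remaining probability
\end{algorithmic}
\end{algorithm}

We do not normalize the weights, since that could double the privacy loss. We must therefore show that they sum to less than one on every input. The analysis has three steps.

\textbf{Step 1. Random graphs are concentrated.} This follows from a union bound.

\begin{lemma}
\label{lem:conc}
(Proof in Appendix~\ref{app:list}) Uniformly in $\sigma\in\Sigma$, we have $\mathbb P_\sigma(\Ty_\sigma)=1-o(1)$.
\end{lemma}

\textbf{Step 2. Every graph is close to few partitions.} Put
\[
\Li(G,t)=\{\sigma\in\Sigma:\psi(G,\sigma)\le t\},\qquad \lambda(t)=\log_n\frac{\min\{n,\,N+K+t\}}{K}.
\]
Note that $0\le\lambda(t)\le\ell+o(1)$. For case (ii) we also need the constants
\[
\xi=\frac{\ell}{1-u_*/2}=\frac{2\ell x}{x+\ell},\qquad \theta'=\max\{\theta,\xi\},\qquad C_1=1+\frac{B}{x-\theta'},
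\]
and $w_*=Kf(u_*)$. In that case $\ell\le1\le\theta<x<2\ell$. Hence $0<u_*<1/2$, $\theta'<x$ and $(x-\xi)w_*=BK$.

\begin{proposition}
\label{prop:list}
(Proof in Appendix~\ref{app:list}) For every graph $G$, at most one partition has $\psi(G,\sigma)<1/20$. The following bounds hold uniformly in $G$ and $t\ge1/20$.
\begin{enumerate}[label=(\alph*)]
\item $|\Li(G,t)|\le n^{(\max\{\theta,2\lambda(t)\}+O(\eta))t}$.
\item If $t\le1-100\eta$, then $|\Li(G,t)|\le n^{o(1)}$. If $N=0$ and $t\le2-200\eta$, then $|\Li(G,t)|\le n^{\gamma+o(1)}$.
\item In case (ii), let $t\le C_1K$. At most $n^{(\theta'+O(\eta))t}$ members of $\Li(G,t)$ have $g\le w_*$, and at most $n^{\xi w_*+\theta'(t-w_*)+O(\eta)K}$ have $w_*-\eta\le g\le w_*$.
\end{enumerate}
\end{proposition}

\textbf{Proof sketch.} Comparing each member of the list with one fixed member would lose a factor of two in the triangle inequality. We greedily choose $m$ reference members instead. Every member of the list then contradicts the unanimous verdict of the references on at most $(1+4\eta)tK$ pairs. This statement no longer involves the graph. We finish by encoding each member relative to the references and charging the length of the code to those pairs.

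\textbf{Step 3. Short lists give privacy.} Call $\sigma$ \emph{admissible} for $G$ if $\psi(G,\sigma)\le T$ and $g(G,\sigma)\le w$. Define
\[
S_1=\max_G\sum_{\substack{\sigma\text{ admissible}\\ \psi\ge1/20}}\varphi(\psi(G,\sigma)),\qquad
S_2=\max_G\sum_{\substack{\sigma\text{ admissible}\\ \psi\ge T-\eta\ \text{or}\ g\ge w-\eta}}\varphi(\psi(G,\sigma)).
\]

\begin{lemma}
\label{lem:priv}
(Proof in Appendix~\ref{app:mech}) If $S_1=o(1/L)$, then for large $n$ Algorithm~\ref{alg} is well defined and $(\epsilon,3\epsilon S_2)$-DP. Its success probability is $1-o(1)$.
\end{lemma}

It remains to place the cutoffs at the top of the barrier, where $S_2$ is smallest.

\begin{proposition}
\label{prop:upper}
(Proof in Appendix~\ref{app:mech}) In cases (i)--(iii) of Theorem~\ref{thm:main}, $\Lambda$ is at least the stated value. In case (iv), $\delta^*=0$ for large $n$.
\end{proposition}

\section{Conclusion}

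For near-equal clusters at high signal-to-noise ratio, two obstructions govern private exact recovery. Moving a single vertex decides whether $\delta$ can be negligible. Erasing whole clusters adds a second condition for $\delta$ to be zero, and the barrier to this erasure sets the value of $\delta^*$ in between. We have not determined $\delta^*$ for clusters of different sizes, or its exact dependence on the signal when $K(p-q)^2/p=\Theta(\log n)$. We also leave open whether the bounds can be attained in polynomial time wherever non-private recovery is efficient.

\appendix

\section{Proofs of the Lower Bounds}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Give each pair of vertices a uniform variable in $[0,1]$, independent of the others and of the labelings. Put the pair in $G_j$ if its variable is below $p$ (for a pair in $E(\tau_j)$) or below $q$ (for any other pair). Then $G_0\sim\mathbb P_\sigma$ given $\sigma$. Given the labelings, $|G_{j-1}\oplus G_j|$ is binomial with mean at most $c_j\Delta$.

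Let $\omega=(L/\Delta)^{1/4}=o(1)$ and $d_j=\lfloor(c_j+\omega(1+c_j))\Delta\rfloor$. Let $\mathcal E$ be the event that $|G_{j-1}\oplus G_j|\le d_j$ for all $j$. By Bernstein's inequality, $\Pr[\mathcal E^c]\le2n\exp(-\omega^2\Delta/3)=o(1)$.

Put $P_j=\E[\M(\sigma\mid G_j)\mathbf 1_{\mathcal E}]$. The graphs $(G_{j-1},G_j)$ are independent of $\sigma$ given $(\tau_{j-1},\tau_j)$, so $\Pr[\sigma=\sigma'\mid G_{j-1},G_j]\le\beta_j$ for all $\sigma'$. Conditioning on these two graphs and applying \eqref{eq:group}, we get
\[
P_{j-1}-e^{\epsilon d_j}P_j\le\E\Big[\big(\M(\sigma\mid G_{j-1})-e^{\epsilon d_j}\M(\sigma\mid G_j)\big)_+\mathbf 1_{\{|G_{j-1}\oplus G_j|\le d_j\}}\Big]\le\beta_j\,\frac\delta\epsilon\, e^{\epsilon d_j}.
\]
Conditioning on $G_k$ gives $P_k\le\beta_*$ in the same way. Let $D_j=d_1+\dots+d_j$. Multiply the $j$-th inequality by $e^{\epsilon D_{j-1}}$ and add:
\[
P_0\le\beta_*e^{\epsilon D_k}+\frac\delta\epsilon\sum_{j=1}^k\beta_je^{\epsilon D_j}.
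\]
The success probability is at most $P_0+\Pr[\mathcal E^c]$, and $\epsilon D_j\le(xt_j+o(j+t_j))L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix a labeling $\bar\sigma$ whose clusters all have size $K$. In each case we bound the success probability by $o(1)+(\delta/\epsilon)\Gamma$ for some $\Gamma$. This gives $\Lambda\le\log\Gamma+O(1)$, for any constant target success probability.

\textbf{Case (i), $N\ge1$.} If $N\ge K$, obtain $\tau_0$ from $\bar\sigma$ by adding a uniformly random outlier to a uniformly random cluster. If $N<K$, obtain it by turning a uniformly random cluster vertex into an outlier. Either way $\tau_0$ is valid, and $\sigma$ is uniform on $r\max\{N,K\}=n^{\theta+o(1)}$ partitions. Take $\tau_1=\bar\sigma$ and $c_1=\beta_1=1$. The bound of Lemma~\ref{lem:path} is
\[
o(1)+n^{x-\theta+o(1)}+(\delta/\epsilon)\,n^{x+o(1)}.
\]

\textbf{Case (i), $N=0$.} Obtain $\tau_0$ from $\bar\sigma$ by moving a uniformly random vertex $v$ to a uniformly random other cluster. Obtain $\tau_1$ by making $v$ an outlier, and let $\tau_2=\bar\sigma$. The pair $(\tau_1,\tau_2)$ determines $v$ but not its destination. So we can take $c_1=c_2=\beta_1=1$, $\beta_2=1/(r-1)$ and $\beta_*=1/(n(r-1))$. The bound is
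\[
o(1)+n^{2x-2\theta+o(1)}+(\delta/\epsilon)\big(n^{x+o(1)}+n^{2x-\gamma+o(1)}\big).
\]

\textbf{Case (ii).} Here $\kappa<1=\nu$, so $N/K=n^{\ell+o(1)}$. Keep clusters $2,\dots,r$ of $\bar\sigma$. From the other $N+K$ vertices, draw $v_1,\dots,v_K$ uniformly without replacement to form cluster $1$ of $\tau_0$. Obtain $\tau_j$ by making $v_1,\dots,v_j$ outliers. We can take $c_j=1-j/K$, so $t_j\le Kf(j/K)$.

Given $(\tau_{j-1},\tau_j)$, the set $\{v_1,\dots,v_{j-1}\}$ is a uniform subset of size $j-1$ of the $N+j-1$ outliers of $\tau_{j-1}$. Since $\binom{N+i}{i}\ge(N/K)^i$ for $i\le K$, we can take $\beta_j=(K/N)^{j-1}$, and likewise $\beta_*=(K/N)^K$. By \eqref{eq:barrier} and $K\to\infty$, the bound is
\[
o(1)+n^{(x/2-\ell+o(1))K}+(\delta/\epsilon)\,n^{(B+o(1))K}.
\]

\textbf{Case (iii).} Since $\nu<1$, we have $\gamma=\ell>x/2$. Fix $\zeta\in(0,\gamma-x/2)$ and let $M=\lceil n^{x/2+\zeta}\rceil\le r$. Obtain $\tau_0$ by splitting the vertices of the first $M$ clusters of $\bar\sigma$ uniformly at random into $M$ new clusters of size $K$. Let $\tau_1$ make all these vertices outliers. Take $c_1=MK/2$ and $\beta_1=1$.

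Arrange the $MK$ vertices in $K$ rows of length $M$. Counting only the splittings in which each cluster has one vertex per row shows that $\sigma$ is uniform on at least $(M!)^{K-1}=n^{(x/2+\zeta-o(1))MK}$ partitions. The bound is at most
\[
o(1)+n^{-(\zeta-o(1))MK}+(\delta/\epsilon)\,n^{xMK}.
\]
Thus $\Lambda\le Kn^{x/2+\zeta+o(1)}$, and $\zeta$ is arbitrarily small.
\end{proof}

\textbf{Exactly known sizes.} In cases (ii) and (iii), all clusters of $\tau_0$ already have size $K$. In case (i) with $N\ge1$ and $\gamma=0$, we have $\theta=\nu$, and we change the path as follows. If $N\ge K$, fix $\tau_1$ with one cluster of size $K-1$ and the rest of size $K$, and complete that cluster with a random outlier to get $\tau_0$. If $N<K$, fix $\tau_1$ with one cluster of size $K+1$ and the rest of size $K$, and make a random vertex of that cluster an outlier. Then $c_1=1$ and $\beta_*=n^{-\nu+o(1)}$, so the bound is unchanged. The guarantees of Algorithm~\ref{alg} hold for every valid partition, and so they also persist.

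\section{Concentration and List Sizes}
\label{app:list}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
At most $(n(r+1))^s\le n^{2s}$ labelings differ from $\sigma$ on at most $s$ vertices. So there are $O_\eta(n^{2(m+2)s})$ sets that are $(\sigma,s)$-simple. The number of edges in each has mean at most $2Kps$, and $\alpha\Delta s\le Kps$. By Bernstein's inequality, each set violates its condition with probability at most
\[
2\exp\big(-\alpha^2\Delta^2s/(5Kp)\big)=2n^{-s/(5\alpha^2)}.
\]
Since $\alpha\to0$, the sum over all sets and all $s\ge1$ is $o(1)$.
\end{proof}

\begin{lemma}
\label{lem:dist}
If $\sigma,\sigma'\in\Li(G,t)$, then after a permutation of the nonzero labels of $\sigma'$ they differ on at most $20t$ vertices.
\end{lemma}

\begin{proof}
Call a cluster of $\sigma$ and a cluster of $\sigma'$ \emph{partners} if they share more than $2K/3$ vertices. Each cluster has at most one partner, so we can permute the labels to give partners the same label. Suppose that the labelings then differ on $d\ge1$ vertices.

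Let $R_1=E(\sigma)\setminus E(\sigma')$ and $R_2=E(\sigma')\setminus E(\sigma)$. Both sets are $(\sigma,d)$-simple and $(\sigma',d)$-simple. A vertex with different labels is an outlier in exactly one labeling, or lies in two clusters that are not partners. In both cases it is in at least $K/4$ pairs of $R_1\cup R_2$. Hence $|R_1|+|R_2|\ge dK/8$. For the graphs $A\in\Ty_\sigma$ and $A'\in\Ty_{\sigma'}$ nearest to $G$,
\[
2t\Delta\ge|A\oplus A'|\ge(p-q)(|R_1|+|R_2|)-4\alpha\Delta d\ge\Delta d/10.\qedhere
\]
\end{proof}

This proves the first claim of Proposition~\ref{prop:list}. Now fix $G$ and $t\ge1/20$ such that $\Li=\Li(G,t)$ is nonempty, and let $s=\lfloor20t\rfloor$. Pick $\sigma_0\in\Li$. Represent each $\sigma\in\Li$ by a labeling for which
\[
X(\sigma)=\{v:\sigma(v)\ne\sigma_0(v)\}
\]
has at most $s$ elements. Given a sequence of \emph{references} $\sigma_0,\sigma_1,\dots\in\Li$, put
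\[
R^+(\sigma)=E(\sigma)\setminus\bigcup_iE(\sigma_i),\qquad R^-(\sigma)=\Big(\bigcap_iE(\sigma_i)\Big)\setminus E(\sigma).
\]

\begin{lemma}
\label{lem:ref}
There are references $\sigma_0,\dots,\sigma_{m-1}$ with the following property. Let $\sigma\in\Li$, write $g=g(G,\sigma)$, and let $C_*$ be a cluster attaining the maximum that defines $g$. Then
\begin{align}
|R^+|+|R^-|&\le(t+4\eta t)K,\label{eq:R1}\\
|R^+\cap C^{(2)}|&\le(g+2\eta t)K\qquad\text{for every cluster $C$ of $\sigma$},\label{eq:R2}\\
|R^+\setminus C_*^{(2)}|+|R^-|&\le(t-g+4\eta t)K.\label{eq:R3}
\end{align}
\end{lemma}

\begin{proof}
Choose $A_0\in\Ty_{\sigma_0}$ such that $F=G\oplus A_0$ has size at most $t\Delta$. Start with the single reference $\sigma_0$. While some $\sigma\in\Li$ has $|F\cap(R^+(\sigma)\cup R^-(\sigma))|>\eta t\Delta$, append it to the references. The references agree on each pair of $R^+(\sigma)\cup R^-(\sigma)$ before $\sigma$ is appended, and they disagree on it afterwards. So different rounds use disjoint parts of $F$, and there are fewer than $m$ rounds. Repeat $\sigma_0$ if necessary to have exactly $m$ references.

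Let $\sigma\in\Li$ and $W\subseteq X(\sigma)$. Let $R^+_W$ be the set of pairs in $R^+$ that meet $W$. It equals $R^+\setminus E(\sigma^W)$, where $\sigma^W$ is $\sigma$ with the vertices of $W$ made outliers. The labelings $\sigma$ and $\sigma^W$ and all the references are within distance $2s$ of both $\sigma$ and $\sigma_0$. Every pair in $R^+\cup R^-$ meets $X(\sigma)$, so $|R^+|,|R^-|\le2Ks$. Thus $R^+_W$ and $R^-$ are both $(\sigma,2s)$-simple and $(\sigma_0,2s)$-simple.

Let $R$ be either of these sets. It is contained in one of $E(\sigma),E(\sigma_0)$ and is disjoint from the other. For every $A\in\Ty_\sigma$, concentration and the stopping rule give
\begin{equation}
|(G\oplus A)\cap R|\ge|(A_0\oplus A)\cap R|-|F\cap R|\ge(p-q)|R|-4\alpha\Delta s-\eta t\Delta\ge(p-q)|R|-2\eta t\Delta.
\label{eq:charge}
\end{equation}
For \eqref{eq:R1}, take $A$ nearest to $G$, and add \eqref{eq:charge} for $R^-$ and for $W=X(\sigma)$. For \eqref{eq:R2}, take $A$ nearest to $G$ on $C^{(2)}$ and $W=X(\sigma)\cap C$. For \eqref{eq:R3}, take $A$ nearest to $G$, and add \eqref{eq:charge} for $R^-$ and for $W=X(\sigma)\setminus C_*$. These two sets avoid $C_*^{(2)}$, which contains at least $g\Delta$ further pairs of $G\oplus A$.
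\end{proof}

\textbf{Types of vertices.} Fix these references and let $P=\bigcup_iX(\sigma_i)$. For $\sigma\in\Li$, put $Y=P\cup X(\sigma)$, so $|Y|\le(m+1)s$. A vertex outside $Y$ has the same label in $\sigma$ and in all the references.

Call a label $k\ne0$ \emph{heavy} if at least $\eta^2K$ vertices of $Y$ carry it in one or more of $\sigma,\sigma_0,\dots,\sigma_{m-1}$. Otherwise call it \emph{light}. The set $H$ of heavy labels satisfies
\[
|H|\le(m+1)^2s/(\eta^2K)=O_\eta(t/K).
\]
For a light label $k$, let $V_k$ be the set of vertices outside $Y$ with label $k$. Then $|V_k|\ge(1-\eta)K$. Let $Q=P\cup\sigma_0^{-1}(H)$, so $|Q|=O_\eta(t)$.

Each $v\in X(\sigma)$ has one of three \emph{origins}. It is a \emph{pool} vertex if $v\in Q$. If $v\notin Q$, it is a \emph{recruit} when $\sigma_0(v)=0$ and a \emph{defector} when $\sigma_0(v)$ is light.

Each $v\in X(\sigma)$ also has one of four \emph{destinations}. It is \emph{dropped} if $\sigma(v)=0$. It is \emph{recalled} if, for some $i$, it lies in a cluster of $\sigma$ and a cluster of $\sigma_i$ that share at least $\eta^2K$ vertices. Otherwise it is \emph{new-light} or \emph{new-heavy}, according to the label $\sigma(v)$.

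A recruit is an outlier in every reference, so it is neither dropped nor recalled. A defector has the same light label $k$ in every reference. Every vertex with label $k$ in $\sigma_i$ and another label in $\sigma$ is in $Y$, so there are fewer than $\eta^2K$ such vertices. Hence a defector is not recalled. Define
\[
z_1=\#\text{defectors}+\#\text{new-light vertices},\qquad z_2=\#\text{new-heavy vertices}.
\]
Then $z_1\le40t$ and $z_2\le20t$. For a cluster $C$ of $\sigma$ with a heavy label, let $u_CK$ be its number of new-heavy vertices. Thus $z_2=K\sum_Cu_C$ and $u_C\le1+o(1)$.

\begin{lemma}
\label{lem:cost}
Every $\sigma\in\Li$ satisfies
\begin{align}
z_1+K\sum_Cf(u_C)&\le(1+84\eta)t,\label{eq:Z1}\\
f(u_C)&\le(g+2\eta t)/K+3\eta\qquad\text{for every heavy $C$},\label{eq:Z2}\\
z_1&\le t-g+44\eta t+\eta^2K.\label{eq:Z3}
\end{align}
\end{lemma}

\begin{proof}
For a defector $v$, all the pairs from $v$ to $V_{\sigma_0(v)}$ are in $R^-$. Now let $v$ be new-light with label $k$. No reference gives $v$ the label $k$, since the two clusters would share $V_k$ and $v$ would be recalled. So all the pairs from $v$ to $V_k$ are in $R^+$. Each pair found so far has exactly one end in $Y$, so none is counted twice. There are at least $(1-\eta)Kz_1$ of them, and none lies inside a heavy cluster of $\sigma$.

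Let $U$ be the set of new-heavy vertices of a heavy cluster $C$. Exactly $|U|(|C|-(|U|+1)/2)$ pairs of $C^{(2)}$ meet $U$. No vertex of $U$ is recalled, so each lies in at most $m\eta^2K=\eta K$ pairs of $C^{(2)}\cap\bigcup_iE(\sigma_i)$. Therefore
\[
|R^+\cap C^{(2)}|\ge K^2\big(f(u_C)-2\eta u_C\big).
\]
With \eqref{eq:R2} this gives \eqref{eq:Z2}. Adding all the contributions and using \eqref{eq:R1} bounds the left side of \eqref{eq:Z1} by $(1+4\eta)t+\eta z_1+2\eta z_2\le(1+84\eta)t$. Finally, $C_*$ contains fewer than $\eta^2K$ new-light vertices. So \eqref{eq:R3} gives $(1-\eta)(z_1-\eta^2K)\le t-g+4\eta t$, and \eqref{eq:Z3} follows.
\end{proof}

Below, $o(t)$ means $t$ times a quantity that tends to $0$ uniformly in $G$ and $t$.

\begin{lemma}
\label{lem:code}
At most $n^{\theta z_1+\lambda(t)z_2+o(t)}$ members of $\Li$ have given values of $z_1$ and $z_2$. If $N=0$, at most $rn^{o(t)}$ members have $z_1\le1$ and $z_2=0$.
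\end{lemma}

\begin{proof}
We describe $\sigma$ in two stages. The first stage specifies the following data.
\begin{itemize}
\item The set $H$, which determines $Q$. There are $n^{O_\eta(t/K)}$ choices.
\item The triples $(i,k',k)$, with $k',k$ distinct and nonzero, such that $|\sigma_i^{-1}(k')\cap\sigma^{-1}(k)|\ge\eta^2K$. Since $\sigma_i$ and $\sigma$ differ on at most $2s$ vertices, there are $O_\eta(t/K)$ such triples, and $n^{O_\eta(t/K)}$ choices.
\item For each vertex of $Q$, whether it is in $X(\sigma)$, its destination type, and its label if it is recalled. The label of a recalled vertex $v$ is either some $\sigma_i(v)$ or the last entry of a listed triple $(i,\sigma_i(v),k)$. At most $2/\eta^2$ triples start with a given pair. So there are $O_\eta(1)^{|Q|}$ choices.
\item The number of vertices in each of the last five rows of the table below. There are at most $(s+1)^5$ choices.
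\end{itemize}
Since $K\to\infty$, the first stage has $n^{o(t)}$ outcomes. The second stage gives the identities of the recruits and defectors, and the remaining labels. The possible types are as follows.
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Origin & Destination & Choices per vertex & Contribution to $(z_1,z_2)$\\
\hline
pool & new-light & $r$ & $(1,0)$\\
pool & new-heavy & $|H|$ & $(0,1)$\\
recruit & new-light & $2Nr$ & $(1,0)$\\
defector & dropped & $2rK$ & $(1,0)$\\
defector & new-light & $2r^2K$ & $(2,0)$\\
recruit & new-heavy & $O_\eta(N/K)$ & $(0,1)$\\
defector & new-heavy & $O_\eta(r)$ & $(1,1)$\\
\hline
\end{tabular}
\end{center}
Only the last two rows need explanation. They hold up to an overall factor $e^s=n^{o(t)}$ each. Indeed, the number of ways to choose $j$ vertices out of $J$ and give them heavy labels is at most $(J|H|)^j/j!\le e^s(J|H|/s)^j$. We have $|H|/s=O_\eta(1/K)$, with $J\le2N$ for recruits and $J\le2rK$ for defectors.

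Recruits and dropped vertices occur only if $N\ge1$, and then $Nr$ and $rK$ are at most $n^{\theta+o(1)}$. For both values of $\theta$ we have $r\le n^{\theta+o(1)}$ and $r^2K\le n^{2\theta+o(1)}$. Also $N/K\le n^{\lambda(t)}$, and $|H|\le\min\{r,O_\eta(t/K)\}\le n^{\lambda(t)+o(1)}$. So a row with contribution $(i_1,i_2)$ has at most $n^{\theta i_1+\lambda(t)i_2+o(1)}$ choices per vertex. At most $s$ vertices are involved, and the first claim follows.

If $N=0$, $z_1\le1$ and $z_2=0$, only the first row can occur, and it occurs at most once. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
The pair $(z_1,z_2)$ takes $n^{o(t)}$ values. By Lemma~\ref{lem:code}, it suffices to bound $\theta z_1+\lambda(t)z_2$.

(a) Since $f(u_C)\ge(1/2-o(1))u_C$, inequality \eqref{eq:Z1} gives $z_1+z_2/2\le(1+O(\eta))t$. Also $\theta z_1+\lambda(t)z_2\le\max\{\theta,2\lambda(t)\}(z_1+z_2/2)$.

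(b) For $t\le2$ we have $|Y|=O_\eta(1)<\eta^2K$, so no label is heavy and $z_2=0$. By \eqref{eq:Z1}, $z_1=0$ if $t\le1-100\eta$, and $z_1\le1$ if $t\le2-200\eta$. Apply the two claims of Lemma~\ref{lem:code}.

(c) If $g\le w_*$ and $t\le C_1K$, then \eqref{eq:Z2} gives $f(u_C)\le f(u_*)+O(\eta)$. The function $f$ has slope at least $1/4$ on $[0,3/4]$ and is at least $15/32$ on $[3/4,5/4]$, while $f(u_*)<3/8$. Hence $u_C\le u_*+O(\eta)$, and $f(u_C)\ge(1-u_*/2-O(\eta))u_C$. Now \eqref{eq:Z1} gives $z_1+(1-u_*/2)z_2\le(1+O(\eta))t$. Since $\lambda(t)\le\ell+o(1)$,
\[
\theta z_1+\lambda(t)z_2\le\theta z_1+\xi(t-z_1)+O(\eta)t\le\xi t+(\theta'-\xi)z_1+O(\eta)t.
\]
The first bound follows from $z_1\le(1+84\eta)t$. If also $g\ge w_*-\eta$, then \eqref{eq:Z3} gives $z_1\le t-w_*+O(\eta)K$, and the second bound follows.
\end{proof}

\section{Analysis of the Mechanism}
\label{app:mech}

\begin{proof}[Proof of Lemma~\ref{lem:priv}]
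At most one partition has $\psi<1/20$, and its weight is at most $L/(L+1)$. The others have total weight at most $S_1=o(1/L)$. So the weights sum to less than one. If $G\in\Ty_\sigma$, then $\psi=g=0$ and $\pi(G,\sigma)=L/(L+1)$. With Lemma~\ref{lem:conc}, the success probability is $1-o(1)$.

Let $G,G'$ be neighbors and put $\epsilon_1=(1-\eta)\epsilon$. Both $\log\varphi$ and $\log(1-\varphi)$ are $\epsilon_1\Delta$-Lipschitz. So $\varphi(\psi)$ and $1-\varphi(\psi)$ change by a factor of at most $e^{\epsilon_1}$ between $G$ and $G'$. Also $\chi$ changes by at most $\epsilon$. Hence
\[
\pi(G,\sigma)\le e^{\epsilon_1}\pi(G',\sigma)+\epsilon\,\varphi(\psi(G,\sigma))\,\mathbf 1_{\{\chi(G,\sigma)>\chi(G',\sigma)\}}.
\]
When the indicator is one, $\chi(G,\sigma)>0$ and $\chi(G',\sigma)<1$. So $\sigma$ is admissible for $G$, and one of its scores at $G$ is within $1/(\epsilon\Delta)+1/\Delta\le\eta$ of its cutoff. Summing over any $S\subseteq\Sigma$ gives
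\begin{equation}
\pi(G,S)\le e^{\epsilon_1}\pi(G',S)+\epsilon S_2.
\label{eq:sets}
\end{equation}

It remains to treat $\perp$. Let $\sigma^\circ$ be the partition with $\psi(G,\sigma^\circ)<1/20$, if there is one. It has $\chi=1$ at both $G$ and $G'$, because $g\le\psi$ and $T,w\ge1/2$. Put $y=1-\pi(G,\sigma^\circ)$ and $y'=1-\pi(G',\sigma^\circ)$, with $y=y'=1$ if there is no $\sigma^\circ$. Then $y\ge1/(L+1)$ and $y'\ge e^{-\epsilon_1}y$.

Let $\rho$ and $\rho'$ be the total weights of the other partitions at $G$ and $G'$. Then $\rho\le S_1$, and \eqref{eq:sets} with the graphs exchanged gives $\rho'\le e^{\epsilon}\rho+\epsilon S_2$. The probabilities of $\perp$ are $y-\rho$ and $y'-\rho'$. Since $\epsilon\to0$ and $S_1=o(1/L)$,
\begin{align*}
e^\epsilon(y'-\rho')-(y-\rho)&\ge(e^{\eta\epsilon}-1)y-(e^{2\epsilon}-1)\rho-e^\epsilon\epsilon S_2\\
&\ge\frac{\eta\epsilon}{L+1}-3\epsilon S_1-2\epsilon S_2\ \ge\ -2\epsilon S_2.
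\end{align*}
Together with \eqref{eq:sets}, this proves $(\epsilon,3\epsilon S_2)$-DP.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Lemma~\ref{lem:priv}, if $S_1=o(1/L)$ then $\Lambda\ge\log(1/(3S_2))$. To estimate the two sums, cut the range of $\psi$ into intervals of length $1/L$, with the last one possibly shorter. On an interval with right endpoint $t$,
\begin{equation}
\varphi(\psi)\le O(L)\,n^{-(x-O(\eta))t}.
\label{eq:phi}
\end{equation}
Suppose that, for all $G$ and all $t\in[1/20,T]$, at most $n^{(x-c+O(\eta))t}$ admissible partitions have $\psi\le t$, where $c>0$ does not depend on $\eta$. We then say that the cutoffs have \emph{margin} $c$. For small $\eta$, summing a geometric series shows that
\begin{equation}
\sum_{\sigma\text{ admissible},\ \psi\ge t_1}\varphi(\psi)\le O(L)\,n^{-(c-O(\eta))t_1}\qquad\text{for all }t_1\ge1/20.
\label{eq:tail}
\end{equation}
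In particular, a positive margin implies $S_1=n^{-\Omega(1)}$.

\textbf{Case (iv).} Take $T=w=\infty$, so $S_2=0$. By Proposition~\ref{prop:list}(a), the margin is $x-\max\{\theta,2\ell\}>0$. The mechanism is therefore $(\epsilon,0)$-DP.

\textbf{Case (iii).} Fix $\zeta\in(0,x/2)$, and take $T=Kn^{x/2-\zeta}$ and $w=\infty$. For $t\le T$ we have $\lambda(t)\le\max\{\nu-\kappa,\,x/2-\zeta\}+o(1)$. Moreover $2(\nu-\kappa)\le\theta$. Indeed, $\nu=\kappa$ if $N=0$, and $\theta=1-\kappa+\nu$ if $N\ge1$. By Proposition~\ref{prop:list}(a), the margin is $\min\{x-\theta,2\zeta\}>0$. Choose $\eta$ small in terms of this margin. Then \eqref{eq:tail} with $t_1=T-\eta$ gives $3S_2\le e^{-T}$. So $\Lambda\ge Kn^{x/2-\zeta}$ for large $n$, and $\zeta$ is arbitrarily small.

\textbf{Case (ii).} Take $T=C_1K$ and $w=w_*$. By the first bound of Proposition~\ref{prop:list}(c), the margin is $x-\theta'>0$. By \eqref{eq:tail} and the choice of $C_1$, the partitions with $\psi\ge T-\eta$ contribute at most $n^{-(B-O(\eta))K}$ to $S_2$.

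The partitions with $g\ge w_*-\eta$ have $\psi\ge w_*-\eta$. By \eqref{eq:phi} and the second bound of Proposition~\ref{prop:list}(c), those in an interval with right endpoint $t$ contribute at most $O(L)$ times $n$ to the power
\[
\xi w_*+\theta'(t-w_*)-xt+O(\eta)K=-BK-(x-\theta')(t-w_*)+O(\eta)K\le-(B-O(\eta))K.
\]
There are $O(KL)$ intervals. Hence $S_2\le n^{-(B-O(\eta))K}$, and $\eta$ is arbitrarily small.

\textbf{Case (i).} Take $w=\infty$ and $T=1-100\eta$. By Proposition~\ref{prop:list}(b), only $n^{o(1)}$ partitions are admissible. So \eqref{eq:phi} gives $S_1=n^{-\Omega(1)}$ and $S_2\le n^{-x+O(\eta)}$. This suffices if $N\ge1$ or $x\le\gamma$.

If $N=0$ and $x>\gamma$, take $T=2-200\eta$ instead. This admits at most $n^{\gamma+o(1)}$ further partitions, each with $\psi\ge1-100\eta$. They add at most $n^{\gamma-x+O(\eta)}=n^{-\Omega(1)}$ to $S_1$, and $S_2\le n^{\gamma-2x+O(\eta)}$. In both subcases $\eta$ is arbitrarily small.
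\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For large $n$ we have $1/n\le\epsilon\le1$. So $\delta=n^{-c}$ gives $2L\le\log(\epsilon/\delta)\le cL$. In case (i), $\Lambda/L$ has a limit smaller than $2$. In cases (ii)--(iv), $\Lambda/L\to\infty$. Also $\delta^*>0$ in cases (i)--(iii), and $\delta^*=0$ in case (iv). These facts hold for every constant target success probability, which gives the limits $0$ and $1$.

Two values of $x$ are left: $x=2\ell>\theta$ in the first statement, and $x=\theta<2\ell$ in the second. They follow from nearby values of $x$, since the optimal success probability is nondecreasing in $\epsilon$.
\end{proof}

\end{document}
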